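# COUNTING LIKELIHOOD ROOTS AND DECISION RULES FOR PROBABILISTIC CONCEPTS ON PARTIAL VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic concept on $t$ binary features induces a decision on each of the $3^t$ partially specified feature vectors. The number of decision rules obtained in this way is shown to be $\big((e+o(1))(3/2)^t\big)^{2^t}$ as $t\to\infty$. If the distribution of the features is known and positive, and every partial vector is observed with both labels, the likelihood equations of the concept have $\big((2e+o(1))(3/2)^t\big)^{2^t}$ solutions. These are the growth rates of hyperplanes in general position. The main step is that, with probability tending to one, $(1-o(1))2^t$ uniformly random subcubes of $\{0,1\}^t$ have linearly independent indicator functions. Two examples close the paper.

## 1. Introduction

Alvarez, Benczúr, Castillo and Sarabia [3] studied the learning of probabilistic concepts from examples in which some features may be unspecified. They derived the likelihood equations for such samples and solved them when no feature is missing. In that case the equations have one root, and there are $2^{2^t}$ possible decision rules. We ask what these two numbers become when partial vectors are admitted.

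Both questions concern the hyperplanes on which the sum of a function over a subcube takes a fixed value. These hyperplanes are highly degenerate, since each subcube of positive dimension is the union of two others. We show that the degeneracy nevertheless costs only a factor $\exp(o(2^t))$ in either count (Theorem 2). We also find two sharp thresholds for uniformly random partial vectors. About $2^t$ of their probabilities determine a concept when the distribution of the features is known (Theorem 1), and about $2\cdot2^t$ random decisions on them can be reconciled with a concept (Theorem 3).

The number of roots of likelihood equations is called the maximum likelihood degree [5]. The closest earlier work is that of Hoşten and Sullivant [9], who evaluated it for tables of two variables with missing entries. Theorem 2 also gives the asymptotic growth of their number for $t$ binary variables. We know of no earlier result of this kind for a growing number of variables.

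Our way of counting goes back to Zuev [17], who counted threshold functions using Odlyzko's theorem on random spans [11]. Baldi and Vershynin [4] extended it to polynomial threshold functions of low degree. Independence of random vectors up to nearly full dimension is known for low-degree evaluation vectors [1, 4], and for random tensors of order $o(\sqrt{n/\log n})$ over $\mathbb R^n$ [14]. Subcubes are tensors of growing order over $\mathbb R^2$, so these results do not apply. We first bound the probability that one given vector lies in a random span, and then exclude all dependences by thinning. This division of the work is borrowed from erasure coding [10, 12].

## 2. Partial vectors and hyperplanes

Let $\Omega=\{0,1\}^t$ and $\Omega^*=\{0,1,*\}^t$, and put $d=2^t$ and $N=3^t$. A partial vector $y\in\Omega^*$ represents the subcube $C_y$ of its completions, whose indicator is $\chi_y\in\mathbb R^\Omega$. We write $f(C_y)=\langle f,\chi_y\rangle$.

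Let $m$ be a probability distribution on $\Omega$, positive at every point. A concept is a function $p:\Omega\to[0,1]$. As in [3], it extends to $\Omega^*$ by

$$p(y)=\frac{(mp)(C_y)}{m(C_y)},$$

and the optimal decision on $y$ is "+" if $p(y)\ge1/2$ and "−" otherwise.

Suppose that $y$ is observed $n_y^+$ times as a positive example and $n_y^-$ times as a negative one. The equations for the estimate $q$ of $p$, which are system (13) of [3], are

$$\sum_{y:\;x\in C_y}\left[\frac{n_y^+}{(mq)(C_y)}-\frac{n_y^-}{m(C_y)-(mq)(C_y)}\right]=0;\qquad x\in\Omega. \tag{1}$$

**Definition 1.**

(i) $D_t(m)$ is the number of complex solutions of (1) when all the counts are positive.

(ii) $B_t$ is the number of complex critical points of $\sum_{y\ne(*,\dots,*)}n_y\ln f(C_y)$ on the affine space $f(\Omega)=1$, when all $n_y$ are positive.

(iii) $R_t$ is the number of maps $\Omega^*\to\{+,-\}$ that are the optimal decisions of some concept.

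The number $B_t$ is the one studied in [9] for two variables. It also governs the case where $m$ is estimated together with $p$. Indeed, write $mp=sf$ and $m(1-p)=(1-s)g$ with $f(\Omega)=g(\Omega)=1$. The log-likelihood then separates in $s$, $f$ and $g$, and for positive counts it has $B_t^2$ critical points.

We use the following classical facts.

**(F1)** (Varchenko [13]; see also [5].) Let real affine functions $l_i$ define distinct hyperplanes whose normals span the space, and let $n_i>0$. Then all complex critical points of $\sum n_i\ln l_i$ are real. There is exactly one in each bounded region of the arrangement, and there are no others.

**(F2)** (Crapo [7].) The matroid of a finite family $\mathcal V$ of vectors has an integer invariant $\beta(\mathcal V)\ge0$. It is positive if the matroid is connected and has at least two elements. If $e$ is nonzero and lies in the span of the other members, then $\beta(\mathcal V)=\beta(\mathcal V\setminus e)+\beta(\mathcal V/e)$, where $\mathcal V/e$ consists of the other members taken modulo $e$.

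**(F3)** (Zaslavsky [16].) Let $\mathcal V$ consist of nonzero, pairwise nonparallel real vectors. The hyperplanes orthogonal to them form

$$\sum_{T\subset\mathcal V}(-1)^{|T|-\operatorname{rank}T} \tag{2}$$

regions. If $\mathcal V$ spans the space and $e\in\mathcal V$, the other hyperplanes cut the affine space $\langle e,\cdot\rangle=1$ into regions of which exactly $\beta(\mathcal V)$ are bounded.

**(F4)** (Schläfli; see [6].) Any $k$ hyperplanes of $\mathbb R^d$ form at most $\sum_{i\le d}\binom ki$ regions. For $k\ge d$ this is at most $(ek/d)^d$.

Consider the families

$$\mathcal X=\{\chi_y:y\in\Omega^*\},\qquad \mathcal Y=\{e_\infty\}\cup\{y^+,y^-:y\in\Omega^*\},$$

where $e_\infty=(0,1)$, $y^+=(\chi_y,0)$ and $y^-=(\chi_y,-m(C_y))$ belong to $\mathbb R^\Omega\times\mathbb R$. In the variable $mq$, the solutions of (1) are the critical points of a sum as in (F1), with $2N$ hyperplanes. From (F1) and (F3) we get

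$$D_t(m)=\beta(\mathcal Y),\qquad B_t=\beta(\mathcal X). \tag{3}$$

In particular these numbers do not depend on the positive counts.

Next put $g=m(2p-1)$. The decision on $y$ is "+" exactly when $g(C_y)\ge0$. Adding a small positive constant to $g$ removes all ties and changes no decision. Moreover, every vector of $\mathbb R^\Omega$ has a positive multiple of the form $m(2p-1)$. Thus $R_t$ is the number of regions of the hyperplanes orthogonal to $\mathcal X$, whatever $m$ is. Together with (F3) and (F4) this gives

$$B_t\le R_t\le(eN/d)^d,\qquad D_t(m)\le(2eN/d)^d. \tag{4}$$

## 3. Random partial vectors

A set $S\subset\Omega^*$ is called independent if its indicators are linearly independent, and its rank is the dimension of their span. We use three further notions:

- the *nullity* $\nu(S)=|S|-\operatorname{rank}S$;
- the *closure* $\operatorname{cl}(S)$, the set of all $y$ for which $\chi_y$ lies in that span;
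- the *core* $\operatorname{core}(S)=\{y\in S:y\in\operatorname{cl}(S\setminus\{y\})\}$.

A set and its core have the same nullity. Deleting an element lowers the nullity by one if the element is in the core, and leaves it unchanged otherwise.

In the rest of the proofs $t$ is large, the implied constants are absolute, and

$$\eta=2^{-t/400},\qquad \mu=e^{-t/450},\qquad W=2^{0.595t}.$$

### 3.1. Distance to a random span

Let $w_0,w_1,w_*$ be unit vectors of the plane with sum zero, and put $v_y=w_{y_1}\otimes\dots\otimes w_{y_t}$. For one feature the three indicators are $(1,0)$, $(0,1)$ and $(1,1)$, and a linear isomorphism sends them to $w_0$, $w_1$ and $-w_*$. Its tensor power sends $\chi_y$ to $\pm v_y$. So all questions of linear dependence may be asked about the unit vectors $v_y$. They satisfy

$$\langle v_x,v_y\rangle=(-1/2)^{h(x,y)},$$

where $h$ is the Hamming distance on $\Omega^*$. Permutations of the three symbols in each coordinate act transitively on $\Omega^*$, and they are realized by orthogonal maps of $\mathbb R^d$.

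**Lemma 1.** *For every $u\in\mathbb R^d$,*

$$\frac1N\sum_x\langle u,v_x\rangle^2=\frac{\|u\|^2}{d},\qquad \frac1N\sum_x\langle u,v_x\rangle^4\le\Big(\frac38\Big)^t\|u\|^4 .$$

*Proof.* The averages of $\cos^2$ and $\cos^4$ over three angles spaced by $2\pi/3$ are $1/2$ and $3/8$. This settles $t=1$, and the identity follows by taking tensor products.

The inequality follows by the usual induction. Write $u=(1,0)\otimes u_1+(0,1)\otimes u_2$, and put $b_i(y)=\langle u_i,v_y\rangle$ for $y\in\{0,1,*\}^{t-1}$. Averaging over the first coordinate gives $\frac38(b_1^2+b_2^2)^2$. By Minkowski's inequality and the induction hypothesis, the average of $(b_1^2+b_2^2)^2$ over $y$ is at most $(3/8)^{t-1}(\|u_1\|^2+\|u_2\|^2)^2$. ∎

Now let $S$ contain each partial vector independently with probability $\rho=(1-\eta)d/N$.

**Lemma 2.** $\ \Pr[\,|\operatorname{core}(S)|>W\,]\le2^{-t/200}$.

*Proof.* Let $Z_x(S)$ be the squared distance from $v_x$ to the span of $\{v_y:y\in S\}$. By symmetry its distribution does not depend on $x$. Lemma 1, applied to an orthonormal basis of the orthogonal complement of the span, gives

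$$\frac1N\sum_xZ_x(S)=1-\frac{\operatorname{rank}S}{d}.$$

Hence $E Z_x\ge\eta$.

For every $y$ we have

$$Z_x(S\setminus\{y\})-Z_x(S\cup\{y\})=\langle u_y,v_x\rangle^2 .$$

Here $u_y$ is the unit vector added to the span by $v_y$, or zero if the span does not grow. Note that $u_y$ does not depend on $x$. The Efron–Stein inequality [8] gives

$$\operatorname{Var}Z_x\le\rho\sum_yE\langle u_y,v_x\rangle^4 .$$

The left side is the same for all $x$. Averaging over $x$ and using Lemma 1, we get

$$\operatorname{Var}Z_x\le\rho N(3/8)^t\le(3/4)^t .$$

By Chebyshev's inequality,

$$\Pr[x\in\operatorname{cl}(S)]=\Pr[Z_x=0]\le(3/4)^t\eta^{-2}.$$

The events $x\in S$ and $x\in\operatorname{cl}(S\setminus\{x\})$ are independent, and the second implies $x\in\operatorname{cl}(S)$. Therefore

$$E|\operatorname{core}(S)|\le\rho N(3/4)^t\eta^{-2}\le(3/2)^t2^{t/200}\le2^{0.59t}.$$

Markov's inequality completes the proof. ∎

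### 3.2. Small subsets

The next lemma shows that a set as small as the core is almost independent. It uses a variant of the standard rank bound for perturbed identity matrices [2].

**Lemma 3.** *With probability $1-O(2^{-t/50})$, every $T\subset S$ with $|T|\le W$ satisfies $\nu(T)\le12\mu|T|$.*

*Proof.* We separate the pairs of partial vectors according to their distance.

*Case (a): $h\le t/128$.* A ball of this radius has size

$$V=\sum_{j\le t/128}\binom tj2^j\le256^{t/128}\Big(1+\frac2{256}\Big)^t\le2^{0.074t}.$$

The probability that some element of $S$ has two other elements of $S$ in its ball is at most

$$N\rho^3V^2\le(8/9)^t2^{0.148t}\le2^{-t/50}.$$

We exclude this event.

*Case (b): $t/128<h\le0.3t$.* For $x\in\Omega^*$ let $L(x)$ be the sum of $4^{-h(x,y)}$ over the $y\in S$ in this range of distances. By Hoeffding's inequality,

$$EL(x)\le\Big(\frac23\Big)^t\sum_{j\le0.3t}\binom tj2^{-j}=\Pr[\operatorname{Bin}(t,1/3)\le0.3t]\le\mu .$$

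The summands of $L(x)$ are independent and lie in $[0,2^{-t/64}]$. The Chernoff bound gives

$$\Pr[L(x)>2\mu]\le\exp(-\mu2^{t/64}/3)\le\exp(-2^{t/100}/3).$$

We exclude these $N$ events too.

*Case (c): $h>0.3t$.* If $|T|\le W$, the elements of $T$ in this range contribute at most $W2^{-0.6t}\le\mu$ to $\sum_y4^{-h(x,y)}$.

Let $T\subset S$ with $|T|\le W$, and write the Gram matrix of $\{v_y:y\in T\}$ as $G'+G''$, where $G'$ retains the entries with $h\le t/128$. By (a), $G'$ is block diagonal with blocks of order at most two. Its diagonal entries are $1$ and its other entries have modulus at most $1/2$. So all its eigenvalues are at least $1/2$. By (b) and (c), the sum of the squared entries of $G''$ is at most $3\mu|T|$.

The kernel of the Gram matrix has dimension $\nu(T)$. Every unit vector $a$ in it satisfies $\|G''a\|=\|G'a\|\ge1/2$. Summing the squares over an orthonormal basis of the kernel gives $\nu(T)/4\le3\mu|T|$. ∎

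### 3.3. Thinning

Fix a set $S$ for which $|\operatorname{core}(S)|\le W$ and the conclusion of Lemma 3 holds. Give its elements independent exponential lifetimes of mean one, and let $S_s$ be the set of survivors at time $s$.

The core of $S_s$ is contained in that of $S$. Hence

$$\nu(S_s)=\nu(\operatorname{core}(S_s))\le12\mu\,|\operatorname{core}(S_s)|.$$

The nullity falls by one exactly when an element of the current core dies, so that

$$\frac{\mathrm d}{\mathrm ds}E\nu(S_s)=-E|\operatorname{core}(S_s)|\le-\frac{E\nu(S_s)}{12\mu}.$$

Since $\nu(S)\le W$ and $\eta/\mu\ge2^{0.0007t}$, we get

$$E\nu(S_\eta)\le W\exp\Big(-\frac{\eta}{12\mu}\Big)=O(2^{-t}).$$

Now let $S$ be random again. By Lemmas 2 and 3,

$$\Pr[S_\eta\text{ is dependent}]=O(2^{-t/200}). \tag{5}$$

The set $S_\eta$ contains each partial vector independently with probability $\rho e^{-\eta}$. Its expected size is between $(1-2\eta)d$ and $d$, so Chebyshev's inequality gives

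$$\Pr[\,|S_\eta|<(1-3\eta)d\,]\le\frac1{\eta^2d}. \tag{6}$$

Given that $|S_\eta|\ge k$, a random $k$-subset of $S_\eta$ is a uniformly random $k$-subset of $\Omega^*$. Thus (5) and (6) show that a uniformly random $k$-subset is independent with probability $1-O(2^{-t/200})$ whenever $k\le(1-3\eta)d$.

### 3.4. Completing the span

For the opposite side of the threshold we need a bound of the kind known for generalized Hamming weights of product codes [15]. Put $a=\log_2(3/2)$.

**Lemma 4.** *If $U\subset\mathbb R^d$ is a subspace of dimension $c$, at least $2^tc^a=N(c/d)^a$ of the vectors $v_y$ are not orthogonal to $U$.*

*Proof.* We use induction, the case $t=0$ being clear. Contract the first tensor factor of $U$ with $w_j$, and let $c_j$ be the dimension of the image. Any two of the $w_j$ form a basis, so $c_i+c_j\ge c$ for $i\ne j$. By induction it suffices to show that $\sum_jc_j^a\ge2c^a$.

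If every $c_j\ge c/2$, this follows from $3(c/2)^a=2c^a$. Otherwise let $u<c/2$ be the smallest $c_j$. The sum is at least $u^a+2(c-u)^a$. This function is concave on $[0,c/2]$ and equals $2c^a$ at both ends. ∎

Draw partial vectors one at a time without replacement. By Section 3.3, with probability tending to one the span of the first $\lfloor(1-3\eta)d\rfloor$ has codimension at most $4\eta d$. When the codimension is $c$, Lemma 4 shows that the next draw lowers it with probability at least $(c/d)^a$. The expected number of further draws needed to reach full rank is then at most

$$\sum_{1\le c\le4\eta d}(d/c)^a\le\frac{(4\eta)^{1-a}}{1-a}\,d=o(d).$$

Markov's inequality now gives the second part of the following theorem.

**Theorem 1.** *Let $I$ be a uniformly random $k$-subset of $\Omega^*$.*

*(a) If $k\le(1-3\cdot2^{-t/400})2^t$, then $I$ is independent with probability $1-O(2^{-t/200})$.*

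*(b) If $\gamma>0$ is fixed and $k\ge(1+\gamma)2^t$, then $I$ has rank $2^t$ with probability tending to one. In that case a positive $m$ and the values $p(y)$, $y\in I$, determine the concept $p$.*

## 4. Numbers of roots and of decision rules

### 4.1. Bounded regions and subspaces

Zuev's argument bounds the number of all regions from below by the number of spanned subspaces. For (3) we need a version that counts bounded regions.

Take a family $J$ of at least three vectors. Join two members whenever they occur, together with a third, in a linear relation with three nonzero coefficients. We call $J$ *linked* if the resulting graph is connected.

**Lemma 5.** *Let $\mathcal V$ be a finite family of nonzero vectors, and let $J$ be a linked subfamily with the same span. Then $\beta(\mathcal V)$ is at least the number of subspaces that are spanned by members of $\mathcal V$ and contain no member of $J$.*

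*Proof.* Call this number $\phi(\mathcal V)$, the zero subspace included. We use induction on $|\mathcal V\setminus J|$.

If $\mathcal V=J$, then $\phi=1$. Three nonzero vectors in a relation with nonzero coefficients either form a circuit or are pairwise parallel. So the matroid is connected, and $\beta\ge1$ by (F2).

Otherwise take $e\in\mathcal V\setminus J$. It lies in the span of $J$, so the recursion in (F2) applies. If $e$ is parallel to another member, then

$$\phi(\mathcal V)=\phi(\mathcal V\setminus e)\le\beta(\mathcal V\setminus e)\le\beta(\mathcal V).$$

If it is not, the members of $\mathcal V/e$ are nonzero, and the image of $J$ is linked and spans the quotient. Separating the subspaces that contain $e$ from the others gives

$$\phi(\mathcal V)\le\phi(\mathcal V\setminus e)+\phi(\mathcal V/e)\le\beta(\mathcal V\setminus e)+\beta(\mathcal V/e)=\beta(\mathcal V).\qquad∎$$

Let $P$ be the set of the $2d-1$ partial vectors $(z_1,\dots,z_j,*,\dots,*)$ with $z_i\in\{0,1\}$ and $0\le j\le t$. It contains $\Omega$, so its indicators span $\mathbb R^\Omega$. They are linked, because $P$ is a binary tree in which the indicator of each inner node is the sum of those of its two children.

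**Lemma 6.** *For some $k=d-O(\eta d)$, there are at least $\binom Nd\exp(-O(t\eta d))$ subspaces of dimension $k$ that are spanned by members of $\mathcal X$ and contain no $\chi_y$ with $y\in P$.*

*Proof.* Put

$$k_1=\lfloor(1-4\eta)d\rfloor,\qquad k_2=\lfloor(1-3\eta)d\rfloor,\qquad \ell=\Big\lceil\frac{2N}{\eta d}\Big\rceil .$$

Note that $\ell=O(2^{0.59t})=o(\eta d)$. Let $I$ be a uniformly random $k_1$-subset, and extend it at random to a $k_2$-subset $I^+$. At least $\eta d/2$ elements are added.

Suppose that $|\operatorname{cl}(I)\setminus I|\ge\ell$. Then the added elements miss $\operatorname{cl}(I)$ with probability at most $(1-\ell/N)^{\eta d/2}\le1/e$, and if they meet it, $I^+$ is dependent. By Theorem 1(a), it follows that

$$\Pr[\,|\operatorname{cl}(I)\setminus I|\ge\ell\,]\le2\Pr[I^+\text{ is dependent}]=o(1).$$

Also $E|I\cap P|\le2(4/3)^t=o(\ell)$. So at least half of all $k_1$-subsets $I$ are independent and satisfy

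$$|\operatorname{cl}(I)|\le k_1+\ell,\qquad |\operatorname{cl}(I)\cap P|\le2\ell .$$

Take such an $I$. For each $y\in\operatorname{cl}(I)\cap P$, the vector $\chi_y$ has a unique expansion in the indicators of $I$. Delete from $I$ one element that occurs in this expansion. Then delete further elements until exactly $2\ell$ have been removed. The remaining set $I'$ is independent, has size $k=k_1-2\ell$, and satisfies

$$\operatorname{cl}(I')\cap P=\emptyset,\qquad |\operatorname{cl}(I')|\le k+3\ell .$$

Each $I'$ comes from at most $N^{2\ell}$ sets $I$. Each subspace is the span of at most $\binom{k+3\ell}{3\ell}\le N^{3\ell}$ sets $I'$. The number of different subspaces is therefore at least

$$\frac12\binom N{k_1}N^{-5\ell}\ge\frac12\binom NdN^{-(d-k_1)-5\ell}=\binom Nd\exp(-O(t\eta d)).\qquad∎$$

### 4.2. The three counts

Lemmas 5 and 6, with $J=\{\chi_y:y\in P\}$, give

$$B_t=\beta(\mathcal X)\ge\binom Nd\exp(-O(t\eta d)). \tag{7}$$

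For $\mathcal Y$ we take $J=\{e_\infty\}\cup\{y^+,y^-:y\in P\}$. This family spans $\mathbb R^\Omega\times\mathbb R$. It is linked by the relations $y^+-y^--m(C_y)e_\infty=0$, whose coefficients are nonzero because $m$ is positive.

For each subspace $U$ of Lemma 6, fix a basis $\{\chi_y:y\in I'\}$. For $\sigma\in\{+,-\}^{I'}$ let

$$U_\sigma=\operatorname{span}\{y^{\sigma(y)}:y\in I'\}.$$

Dropping the last coordinate maps $U_\sigma$ isomorphically onto $U$. So $U_\sigma$ contains neither $e_\infty$ nor any $y^\pm$ with $y\in P$. It also cannot contain both $y^+$ and $y^-$ for any $y$. Hence $U_\sigma$ determines both $U$ and $\sigma$, and Lemma 5 gives

$$D_t(m)=\beta(\mathcal Y)\ge2^k\binom Nd\exp(-O(t\eta d))=2^d\binom Nd\exp(-O(t\eta d)). \tag{8}$$

By Stirling's formula,

$$\ln\binom Nd=d\ln\frac Nd+d+O\big((4/3)^t\big).$$

Comparing (7) and (8) with (4), we obtain the main result.

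**Theorem 2.** *As $t\to\infty$, uniformly over the positive distributions $m$,*

$$\ln D_t(m)=2^t\Big(t\ln\frac32+1+\ln2\Big)+O\big(t\,2^{399t/400}\big),$$

*and each of $\ln B_t$ and $\ln R_t$ equals*

$$2^t\Big(t\ln\frac32+1\Big)+O\big(t\,2^{399t/400}\big).$$

### 4.3. Random decisions

Suppose that decisions are prescribed on a set $I$ of $k$ partial vectors by tossing a fair coin for each. As in Section 2, the prescriptions that agree with some concept correspond to the regions of the hyperplanes orthogonal to $\{\chi_y:y\in I\}$. By (2) and (F4), the probability $\pi(I)$ of agreement satisfies

$$1-2\Pr[T\text{ is dependent}]\le\pi(I)\le\Pr[\operatorname{Bin}(k,1/2)\le d], \tag{9}$$

where $T$ is a uniformly random subset of $I$.

Now let $I$ be uniformly random. Given its size, $T$ is then a uniformly random subset of $\Omega^*$. If $k\le(2-\gamma)d$, this size is at most $(1-\gamma/4)d$ with probability tending to one, and Theorem 1(a) applies. If $k\ge(2+\gamma)d$, the right side of (9) tends to zero. Thus the threshold found by Cover [6] for points in general position holds for subcubes too.

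**Theorem 3.** *Fix $\gamma>0$, and let $m$ be positive. Assign independent fair signs to a uniformly random set of $k$ partial vectors. The probability that these signs are the optimal decisions of some concept tends to $1$ if $k\le(2-\gamma)2^t$, and to $0$ if $k\ge(2+\gamma)2^t$.*

## 5. Examples of application

**Example 1.** Let $t=1$ and $m=(1/2,1/2)$, and let each of $0,1,*$ be observed once with each label. With $u=2q(0)-1$ and $v=2q(1)-1$, system (1) becomes

$$\frac u{1-u^2}=\frac v{1-v^2}=-\frac{u+v}{4-(u+v)^2}.$$

The first equality gives $u=v$ or $uv=-1$. In the first case $u=v=0$, which is the estimate $q=(1/2,1/2)$. In the second case $(u+v)^2=2$, and we get four further roots:

$$\{u,v\}=\pm\left\{\frac{\sqrt2+\sqrt6}2,\ \frac{\sqrt2-\sqrt6}2\right\}.$$

So a single feature that can be missing already raises the number of roots from one to five. There are $R_1=6$ decision rules, since the decision on $*$ cannot contradict two equal decisions on $0$ and $1$.

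**Example 2.** In the adenocarcinoma concept of [3], the symptom vectors $(1,0,0)$ and $(1,1,0)$ both have mass $0.09$, and the values of $p$ are $0.002$ and $0.997$. For a patient whose weight loss is not recorded we have $p(1,*,0)=0.4995$, and the decision is "−". Replacing $0.997$ by $0.999$ changes no decision on a total vector, but it reverses this one.

Theorem 2 measures how much such information a rule can carry. One bit per total vector describes all decisions on total vectors. A description of all decisions on partial vectors needs, in the worst case,

$$t\log_2\frac32+\log_2e+o(1)\approx0.585\,t+1.443$$

bits per total vector, and this many suffice.

The theorems are asymptotic. The exponent $1/400$ has not been optimized, and it gives no useful error bound for small $t$. The number of roots measures the difficulty of solving (1) algebraically; the one root that is a concept can still be found numerically, because the log-likelihood is concave in $q$. We have not decided whether exactly $2^t$ random partial vectors are independent with probability tending to one.
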